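\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{eg}{Example}
\newcommand{\w}{\omega}
\newcommand{\vf}{\vec{f}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\mincut}{\mathrm{mincut}}

\begin{document}
\title{{\LARGE Sublinear Field Size for Secure Network Coding with Few Sinks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secure linear network code (SLNC) multicasts a message to a set $T$ of sinks and hides it from an eavesdropper on any $r$ channels. On acyclic networks, the known field size bounds based on minimum cuts are linear in the number $N$ of equivalence classes of wiretap sets. In this paper, we show that for fixed $r\geq2$ a field size of $O(N^{1-1/r}+|T|^{2r-2})$ suffices, with no loss of rate. For $r=2$ we obtain $O(\sqrt N+|T|)$. Conversely, there are networks with $r-1$ sinks on which every SLNC of maximum rate needs a field of size $N^{1-1/r}$, up to a polylogarithmic factor. Thus $1-1/r$ is the optimal exponent for networks with at most $\tau$ sinks, for each fixed $\tau\geq r-1$.
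\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} any $r$ channels of a multicast network may be tapped, the source can protect its message by mixing it with a random key. Cai and Yeung \cite{CY} formulated this problem and constructed secure linear network codes (SLNCs) of optimal rate over fields of size about $\binom{|E|}{r}$, where $E$ is the set of channels. Since the field governs the cost of computation and storage at every node, much effort has gone into making it smaller. Feldman \textit{et al.} \cite{FMSS} did so at the price of a lower rate. El Rouayheb \textit{et al.} \cite{ESS} built the security constraints into the design of the network code, and Silva and Kschischang \cite{SK} used rank-metric codes over an extension field. Guang, Lu and Fu \cite{GLF} grouped together the wiretap sets that share a minimum cut, and replaced $\binom{|E|}{r}$ by the number $N$ of the resulting classes. Guang and Yeung \cite{GY} extended this approach to arbitrary collections of wiretap sets by means of primary minimum cuts; see also \cite{GYF}. For an eavesdropper on any $r$ channels, their bound is again $N$.

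In this paper, we lower the exponent of $N$ when the number $|T|$ of sinks is small. For fixed $r\geq2$, we prove that a field size of $O(N^{1-1/r}+|T|^{2r-2})$ is enough at every feasible rate (Theorem \ref{thm_main}). This is $o(N)$ when $|T|=o(N^{1/(2r-2)})$, and it is $O(N^{1-1/r})$ when $|T|=O(N^{1/(2r)})$. The idea is to charge each class to a single channel, and then to show that in a minimal subnetwork no channel is charged often. We also prove that the exponent is optimal for linear codes of maximum rate, already with $r-1$ sinks (Theorem \ref{thm_converse}). The same networks show that the bound $\binom{|E|-1}{r-1}+|T|$ of \cite{ESS} is tight in the worst case for fixed $r$, up to a polylogarithmic factor.

\section{The Sufficient Field Size of SLNCs}
\subsection{Related Works}

Let $G$ be a finite acyclic network with unit capacity channels, all reachable from the single source $s$. Let $C_{\min}$ be the smallest minimum cut capacity between $s$ and a sink. The rate $\w$ and the security-level $r$ are positive integers, and we always assume $n\triangleq\w+r\leq C_{\min}$.

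The source holds a row vector $\vec x\in\Fq^n$, made of $\w$ message symbols followed by $r$ uniform key symbols. Channel $e$ carries $\vec x\cdot\vf_e$. Unless $e$ leaves $s$, its global encoding kernel $\vf_e$ is a linear combination of the kernels of the channels entering its tail. Write $\mL_A=\langle\vf_e:e\in A\rangle$, and let $\mM$ be the span of the first $\w$ unit vectors. A channel-set $A$ is \textit{secure} if $\mM\cap\mL_A=\{\mathbf 0\}$. The code is an SLNC if $\mM\subseteq\mL_{\In(t)}$ for every $t\in T$ and every set of at most $r$ channels is secure.

Among the channel-sets $A$ with $|A|=\mincut(s,A)=j$, call two equivalent if they have a common minimum cut from $s$. This is an equivalence relation \cite{GLF}. Let $N_j$ be its number of classes, and put $N=N_r$. The bound to be improved is the following.

\begin{thm}[\cite{GLF,GY}]\label{thm_old}
An $\Fq$-valued SLNC of rate $\w$ and security-level $r$ exists if $q>\max\{N,|T|\}$.
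\end{thm}

The condition on $|T|$, which is implicit in \cite{GLF}, supplies the underlying multicast code. El Rouayheb \textit{et al.} \cite{ESS} instead modified the algorithm of Jaggi \textit{et al.} \cite{Jaggi}, and obtained the condition
\begin{equation}\label{eq_ess}
q\geq\binom{|E|-1}{r-1}+|T|.
\end{equation}
By passing to a minimal subnetwork, they also replaced $|E|$ by a quantity of order $n^3|T|^2$. That step rests on a theorem of Langberg \textit{et al.}, which we use as well. A non-source node is an \textit{encoding node} if one of its outgoing symbols depends on two or more of its incoming channels.

\begin{thm}[\cite{LSB}]\label{thm_lsb}
An acyclic network with $k$ sinks, each of minimum cut capacity $h$ from the source, has a multicast code of rate $h$ with at most $h^3k^2$ encoding nodes.
\end{thm}

\subsection{Our Contributions}

We work in the line graph $\Gamma$ of $G$. Its vertices are the channels, and it has an arc $(u,e)$ whenever $u$ enters the tail of $e$. The channels leaving $s$ are called \textit{roots}. A subgraph $H$ of $\Gamma$ is \textit{feasible} if all its vertices are reachable in $H$ from roots and, for each sink $t$, it contains a system $\mP_t$ of $n$ vertex-disjoint paths from roots to $\In(t)$. In particular, $\Gamma$ is feasible. The notions below refer to a given feasible $H$ with fixed systems $\mP_t$. We abbreviate $A\cup\{e\}$ and $A\setminus\{e\}$ to $A+e$ and $A-e$.

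Call $u$ a \textit{parent} of $e$ if $(u,e)$ is an arc of $H$. A set $C$ is a \textit{cut} for $A$ if it meets every path from a root to $A$. Let $\rho(A)$ be the least size of such a cut. By Menger's theorem, $\rho(A)$ is also the largest number of disjoint paths from roots to $A$. The function $\rho$ is the rank function of a matroid, a strict gammoid \cite{Mason}, in which the roots are independent. For $H=\Gamma$ we have $\rho(A)=\mincut(s,A)$. If $C$ is a cut for $A$, then $\rho(A\cup C)=\rho(C)$, and $\mL_A\subseteq\mL_C$ for every code that uses only the arcs of $H$.

A \textit{flat} is a set of the form $\cl(A)=\{e:\rho(A+e)=\rho(A)\}$. For a flat $F$, put
$$\partial F\triangleq\{e\in F:\ e\text{ is a root or has a parent outside }F\}.$$
The sets $\partial F$ are called \textit{primary}. They are the primary minimum cuts of \cite{GY}, and the next proposition records their properties in the form we need. Let $N_j(H)$ be the number of primary sets of size $j$.

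\begin{prop}\label{prop_primary}
\begin{enumerate}
\item For a flat $F$, the set $\partial F$ is a basis of $F$ and a minimum cut for every $A$ with $\cl(A)=F$.
\item An independent set $A$ is primary if and only if each non-root member of $A$ has a parent outside $\cl(A)$. Hence subsets of primary sets are primary.
\item $N_j(H)\leq N_j(\Gamma)=N_j$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) Let $C$ be a minimum cut for $F$. If $u\notin F$, then $C$ is not a cut for $\{u\}$, since $\rho(F+u)>|C|$. So each $e\in\partial F$ is the end of a path from a root whose earlier vertices avoid $C$, and therefore $e\in C$. On the other hand, $\partial F$ is a cut for $F$, because it contains the first vertex in $F$ of any path from a root. Thus $\partial F=C$, and $\rho(C)=\rho(F\cup C)=\rho(F)=|C|$.

2) The condition says that $A\subseteq\partial\cl(A)$, and both sets have size $\rho(A)$.

3) By 1), two independent sets of $\Gamma$ with the same closure have a common minimum cut. Conversely, a minimum cut for $A$ has the same closure as $A$. So classes correspond to flats, and $N_j(\Gamma)=N_j$. A primary $j$-set of $H$ is independent in $\Gamma$. If two of them have the same closure in $\Gamma$, their union has a cut of size $j$ in $\Gamma$, and hence has rank $j$ in $H$. They then span the same flat of $H$ and are equal.
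\end{IEEEproof}

Order the vertices of $H$ topologically, with the roots first. Let $\tau(e)$ be the number of sinks $t$ such that $\mP_t$ passes through $e$. Let $\delta(e)$ be the number of primary $r$-sets whose last member is $e$. Our first conclusion is that the sequential method of \cite{Jaggi,ESS} has to examine only these sets at $e$.

\begin{thm}\label{thm_local}
An $\Fq$-valued SLNC of rate $\w$ and security-level $r$ exists if $q\geq\max_e\,(\tau(e)+\delta(e))$ for some feasible $H$.
\end{thm}
\begin{IEEEproof}
Channels outside $H$ get the zero kernel. We process the other channels in order, and maintain two properties.
\begin{itemize}
\item[(a)] For each sink $t$, the last processed vertices of the paths of $\mP_t$ begun so far have independent kernels.
\item[(b)] Every set of at most $r$ processed channels is secure.
\end{itemize}
The first $r$ roots receive the last $r$ unit vectors, so both properties hold initially. Let $e$ be the next channel. Put $W=\Fq^n$ if $e$ is a root, and otherwise let $W$ be the span of the kernels of its parents.

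For each sink $t$ with $e$ on $\mP_t$, let $U_t$ be the span of the kernels in (a) that belong to the other paths. Then $W\not\subseteq U_t$. For a root this follows from $\dim U_t<n$, and otherwise from (a), applied to the predecessor of $e$ on its path.

For each primary $r$-set $A$ with last member $e$, let $U_A=\mM+\mL_{A-e}$. By (b), any choice $\vf_e\notin U_A$ makes $A$ secure. Suppose that $W\subseteq U_A$. Then $e$ is not a root, since $\dim U_A<n$. For each parent $u$, the set $A-e+u$ is secure, so $\vf_u\in U_A$ forces $\vf_u\in\mL_{A-e}$. In this case every choice $\vf_e\in W$ makes $A$ secure.

Hence we have to avoid at most $\tau(e)+\delta(e)\leq q$ proper subspaces of $W$, and these cannot cover $W$. Choose $\vf_e\in W$ outside them. Then (a) is preserved.

To check (b), let $B$ be a set of at most $r$ processed channels, now including $e$. Add to $B$ some of the first $r$ roots to obtain a set $B'$ of rank exactly $r$. The primary $r$-set $A=\partial\cl(B')$ is a minimum cut for $B'$. Each of its members therefore lies on a path to $B'$ and has been processed. The set $A$ is secure, by induction if $e\notin A$ and by our choice if $e\in A$. Since $\mL_B\subseteq\mL_A$, so is $B$.

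At the end, (a) gives $\mL_{\In(t)}=\Fq^n$ for every sink, and (b) gives security.
\end{IEEEproof}

It remains to bound $\delta(e)$. Call a channel $e$ primary if $\{e\}$ is primary.

\begin{prop}\label{prop_delta}
For every feasible $H$, we have $\delta(e)\leq N_{r-1}$ and $\delta(e)\leq\binom{N_1(H)-1}{r-1}$. For $H=\Gamma$, we also have $\delta(e)\leq rN/(|\Out(s)|-r+1)$.
\end{prop}
\begin{IEEEproof}
The first two bounds hold because subsets of primary sets are primary. For the third, let $D$ be the number of primary $r$-sets containing $e$, and let $A$ be one of them. For each non-root $a\in A-e$, choose a parent $u_a\notin\cl(A-e)$. These parents and $A-e$ span a flat of rank at most $2r-2$. At least $|\Out(s)|-2r+1$ roots $x\neq e$ lie outside this flat. For such $x$, the set $A-e+x$ and all the sets $A-e+x+u_a$ are independent. So $A-e+x$ is a primary $r$-set avoiding $e$. Each such set arises from at most $r$ pairs $(A,x)$. Thus $D(|\Out(s)|-2r+1)\leq r(N-D)$, which gives the claim.
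\end{IEEEproof}

A feasible $H$ is \textit{minimal} if it has no proper feasible subgraph. The next theorem is the source of the smaller exponent.

\begin{thm}\label{thm_points}
If $H$ is minimal, then $N_1(H)\leq(r!\,N)^{1/r}+r^5|T|^2$.
\end{thm}

The proof needs two lemmas. The first applies Theorem \ref{thm_lsb} behind a small cut, which removes its dependence on $n$.

\begin{lemma}\label{lem_flat}
If $H$ is minimal, then each flat of rank at most $r$ contains at most $r+r^3|T|^2$ primary channels.
\end{lemma}
\begin{IEEEproof}
Let $F$ be a flat of rank $j$, where $1\leq j\leq r$. Let $H_F$ be the graph on $F$ formed by the arcs of $H$ that enter $F\setminus\partial F$; all their tails lie in $F$. The intersection of $\mP_t$ with $H_F$ consists of disjoint paths starting in $\partial F$, which we call pieces. Add the unused vertices of $\partial F$ as trivial paths. This gives $j$ disjoint paths in $H_F$ from $\partial F$ onto a set $Z_t$.

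Take any family of $j$ disjoint paths in $H_F$ from $\partial F$ onto $Z_t$. No arc of $H_F$ enters $\partial F$, so the added vertices are again trivial paths. The remaining paths have the same sets of initial and terminal vertices as the pieces. Substitute them for the pieces in $\mP_t$. The result is acyclic, has in-degrees and out-degrees at most one, and has the same initial and terminal vertices as $\mP_t$. So it is another path system for $t$. By minimality, no arc of $H_F$ can therefore be avoided by such families for all sinks at once.

Now form a network as follows. Replace each $v\in F$ by a channel $v^-\to v^+$, and each arc $(u,v)$ of $H_F$ by a channel $u^+\to v^-$. Join a new source to $v^-$ for all $v\in\partial F$. For each $t$, join the nodes $z^+$, $z\in Z_t$, to a new sink. Every sink has minimum cut capacity $j$, and deleting any channel $u^+\to v^-$ lowers one of these capacities. In a code of rate $j$, a node $v^-$ with two or more inputs must then be an encoding node, since otherwise one of its inputs could be deleted. By Theorem \ref{thm_lsb}, at most $j^3|T|^2$ members of $F\setminus\partial F$ have two or more parents. A channel with exactly one parent is not primary, and $|\partial F|=j$. The lemma follows.
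\end{IEEEproof}

\begin{lemma}\label{lem_count}
If each flat of rank at most $r$ contains at most $\kappa$ primary channels, then $N_1(H)\leq(r!\,N_r(H))^{1/r}+r(r-1)\kappa$.
\end{lemma}
\begin{IEEEproof}
Put $p=N_1(H)$. We may assume $p>r(r-1)\kappa$. Draw primary channels $e_1,\ldots,e_r$ uniformly and independently. Let $S_i=\{e_i\}$ if $e_i$ is a root. Otherwise let $S_i$ consist of $e_i$ and a fixed parent of $e_i$ outside $\cl(\{e_i\})$. In both cases $S_i$ is independent.

Add the other $r-1$ channels to $S_i$ one at a time. Before each addition the rank is at most $r$, so the addition fails to raise it with probability at most $\kappa/p$. If no addition fails for any $i$, then $\{e_1,\ldots,e_r\}$ is a primary $r$-set by Proposition \ref{prop_primary}. Consequently,
$$r!\,N_r(H)\geq p^r\Big(1-\frac{r(r-1)\kappa}{p}\Big)\geq\big(p-r(r-1)\kappa\big)^r,$$
which is the assertion.
\end{IEEEproof}

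\begin{IEEEproof}[Proof of Theorem \ref{thm_points}]
Combine Lemmas \ref{lem_flat} and \ref{lem_count} with the inequalities $N_r(H)\leq N$ and $r(r-1)(r+r^3|T|^2)\leq r^5|T|^2$.
\end{IEEEproof}

Theorems \ref{thm_local} and \ref{thm_points}, together with Proposition \ref{prop_delta}, now give our main conclusion.

\begin{thm}\label{thm_main}
Let $\w+r\leq C_{\min}$ and $m=\lfloor(r!\,N)^{1/r}\rfloor+r^5|T|^2$. An $\Fq$-valued SLNC of rate $\w$ and security-level $r$ exists for every prime power
$$q\geq|T|+\min\left\{\binom{m-1}{r-1},\ N_{r-1},\ \frac{rN}{|\Out(s)|-r+1}\right\}.$$
\end{thm}

For fixed $r\geq2$, the first term of the minimum gives the bound $O(N^{1-1/r}+|T|^{2r-2})$. If $|T|=o(N^{1/(2r)})$, it gives
\begin{equation}\label{eq_const}
\Big(\frac{r}{(r!)^{1/r}}+o(1)\Big)N^{1-1/r},
\end{equation}
where the constant is less than $3$ for every $r$. At security-level two, a coloring argument makes the dependence on $|T|$ linear.

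\begin{prop}\label{prop_two}
Let $\w+2\leq C_{\min}$. An $\Fq$-valued SLNC of rate $\w$ and security-level $2$ exists if $q\geq2|T|+2\lceil\sqrt{2N}\rceil-1$.
\end{prop}
\begin{IEEEproof}
Take $H=\Gamma$ and $D=\lceil\sqrt{2N}\rceil$. Call a channel \textit{busy} if it lies in at least $D$ primary pairs. There are at most $2N/D\leq D$ busy channels. Regard the $q+1$ one-dimensional subspaces of $\Fq^n/\mM$ as colors, and split them into two palettes of at least $|T|+D$ colors each. A channel whose kernel is outside $\mM$ has the color spanned by the image of that kernel. We process all channels in order, with the notation and the properties (a), (b) of the proof of Theorem \ref{thm_local}.

If $\dim W\leq1$, let $\vf_e$ be the kernel of a parent that spans $W$. This preserves (a) and (b), and introduces no new color.

If $\dim W\geq2$, then $W$ maps onto $\Fq^n/\mM$. This is clear for a root, and otherwise follows from (b), applied to two parents with independent kernels. The preimages $W_c\subseteq W$ of the colors $c$ are thus distinct hyperplanes of $W$, and each $U_t$ contains at most one of them. Discard the corresponding colors, at most $|T|$ in all. If $e$ is busy, choose a remaining color $c$ of the first palette that has not been used. This is possible because only busy channels introduce such colors. Otherwise, choose a remaining color $c$ of the second palette that is not used by any channel forming a primary pair with $e$. Since $q\geq|T|+1$, there is $\vf_e\in W_c$ outside $\mM$ and all the $U_t$. Then (a) holds, and every primary pair ending at $e$ is secure. Property (b) is immediate for the first root, and follows as before for later channels.
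\end{IEEEproof}

We next compare these bounds with the earlier ones. Theorem \ref{thm_local} is never worse than (\ref{eq_ess}). Unlike the second bound of \cite{ESS} and the extension degree in \cite{SK}, the bound in Theorem \ref{thm_main} has no explicit dependence on the rate. For fixed $r$ and $|T|$, it improves Theorem \ref{thm_old} by a factor of order at least $N^{1/r}$. It gives no improvement when $|T|\geq N$. For $r\geq3$, we do not know whether $|T|^{2r-2}$ can be replaced by $|T|$.

\begin{eg}
Consider the combination network studied in \cite{GLF}. It has $8$ internal nodes and one sink for every $6$ of them, and $\w=r=3$. The primary $3$-sets are the $N=56$ triples of roots. Each root has $\tau(e)=\binom75=21$ and $\delta(e)\leq\binom72=21$. Every other channel has $\tau(e)=1$ and $\delta(e)=0$. So Theorem \ref{thm_local} asks for $q\geq42$, against $56$ in \cite{GLF} and $15253$ in (\ref{eq_ess}).

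The gain in the exponent shows on larger networks. For $r=3$ and any network with two sinks and $N=10^{15}$, we have $m=182684$. The bound in Theorem \ref{thm_main} is then below $1.7\times10^{10}$.
\end{eg}

\section{The Necessary Field Size of SLNCs}

We first note that in any SLNC the kernels entering a sink span $\Fq^n$. Indeed, their span contains $\mM$, so by security it has dimension greater than $r$. It therefore also contains $r$ independent kernels, whose span meets $\mM$ trivially.

For $r=2$, take $n$ parallel channels from $s$ to one sink, so that $N=\binom n2$. Their kernels are independent, and by security their images in the plane $\Fq^n/\mM$ are pairwise independent. Hence $q\geq n-1>\sqrt{2N}-1$, and even the constant in (\ref{eq_const}) is optimal. For larger $r$ we prove the following.

\begin{thm}\label{thm_converse}
Fix $r\geq3$. There are a constant $c>0$ and acyclic networks with $r-1$ sinks and arbitrarily large $N$, on which every $\Fq$-valued SLNC of security-level $r$ and rate $C_{\min}-r\geq1$ satisfies
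$$q\geq\frac{c\,|E|^{r-1}}{(\ln N)^{(r-1)(r+4)}}\geq\frac{c\,N^{1-1/r}}{(\ln N)^{(r-1)(r+4)}}.$$
\end{thm}

The rate of these networks grows with $N$. The proof is by counting: we exhibit many networks, each of which can be reconstructed from the images of its kernels in $\Fq^n/\mM$, and we show that small fields offer too few possible images.

From now on, $d=r-1\geq2$ and $[j]=\{1,\ldots,j\}$, and all constants depend only on $r$. A \textit{point} is a one-dimensional subspace of $\Fq^r$. A sequence of points is in \textit{general position} if any $r$ or fewer of its entries are linearly independent. Sets in general position have been counted by supersaturation and hypergraph containers in \cite{RW,CLNZ}, and balanced supersaturation in higher dimensions is developed in \cite{BL,CNYZ}. The three lemmas below follow that strategy, with an entropy argument in place of containers. We prove them in the form required here.

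For a probability distribution $\mu$ on the points, let $y_1,y_2,\ldots$ be i.i.d.\ samples from $\mu$. Put $V_I=\langle y_i:i\in I\rangle$, and let $\mu(V)$ be the mass of the points in a subspace $V$.

\begin{lemma}\label{lem_spread}
There is a constant $\eta\in(0,1)$ with the following property. Suppose that every point has mass at most $\eta/q$, and that $y_1,\ldots,y_d$ are linearly dependent with probability at most $\eta$. Then with probability at least $\eta$ all of the following hold: $y_1,\ldots,y_d$ form a basis of $V=V_{[d]}$; $\mu(V)\geq\eta/q$; and at least half of the mass of $V$ is on points with no zero coordinate in this basis.
\end{lemma}
\begin{IEEEproof}
Put $c_j=\frac12(2d)^{j-d}$ and
$$B=1+16d^2c_1^{-d},\qquad\eta=\min\{c_1^d/4,\ B^{1-d}/8\},\qquad\alpha=\eta/q.$$
Call a nonempty index set $I$ \textit{heavy} if $\mu(V_I)>B^{|I|-1}\alpha$, and let $p_j$ be the probability that $[j]$ is heavy. Then $p_1=0$. Any $d-1$ linearly independent points lie in exactly $q+1$ hyperplanes, so
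$$p_d\geq1-\eta-(q+1)B^{d-1}\alpha\geq\tfrac12=c_d.$$
Let $j\geq2$ be the least index with $p_j\geq c_j$. Call a $j$-set \textit{critical} if it is heavy and none of its $(j-1)$-subsets is heavy. A given $j$-set is critical with probability at least $c_j-dc_{j-1}\geq c_1$. Conditioning on $y_1,\ldots,y_{j-1}$ and using Jensen's inequality, we find that the sets $[j-1]+u$, $j\leq u\leq d$, are all critical with probability at least $c_1^d$.

Fix a $j$-set $I\subseteq[d]$ and distinct $a,b\in I$. Let $X_{ab}$ be the set of points in $V_{[d]-b}$ but not in $V_{[d]-a-b}$. We claim that
\begin{equation}\label{eq_claim}
\Pr\Big[\dim V=d,\ I\text{ is critical},\ \mu(X_{ab})>\frac{\mu(V)}{4d}\Big]\leq\frac{4d}{B-1}.
\end{equation}
Condition on all $y_i$ with $i\neq a$, and on the subspace $V_I$. This determines $V$. We may assume that $\dim V=d$, that $I$ is heavy and that $I-a$ is not. Then $y_a$ is distributed as $\mu$ conditioned on $V_I\setminus V_{I-a}$, a set of mass at least $(B-1)B^{j-2}\alpha$.

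The hyperplanes of $V$ containing $V_{[d]-a-b}$ are disjoint outside this subspace. So at most $4d$ of them have mass greater than $\mu(V)/(4d)$ outside it. If the event in (\ref{eq_claim}) occurs, then $V'=V_{[d]-b}$ is one of these hyperplanes. Moreover, $y_a$ lies in $V'\cap V_I=V_{I-b}$, which has mass at most $B^{j-2}\alpha$. Thus $y_a$ must fall into one of at most $4d$ fixed sets, each of mass at most $B^{j-2}\alpha$. This proves (\ref{eq_claim}).

Apply (\ref{eq_claim}) to the pairs $(a,b)=(1,u)$ and $(u,1)$ for $2\leq u\leq d$, with $I=[j-1]+\max\{u,j\}$. With probability at least $c_1^d-\eta-8d^2/(B-1)\geq\eta$, we have $\dim V=d$, the set $[j]$ is heavy, and each $X_{1u}$ and $X_{u1}$ has mass at most $\mu(V)/(4d)$. In this event $\mu(V)\geq\alpha$. If a point of $V$ has a zero coordinate, then for some $u$ exactly one of its coordinates $1$ and $u$ is zero, so it lies in $X_{1u}\cup X_{u1}$. Such points have total mass at most $\mu(V)/2$.
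\end{IEEEproof}

\begin{lemma}\label{lem_sample}
There is a constant $\gamma\in(0,1/4]$ such that, if every point has mass at most $\eta/q$ and $k\geq q^{1/d}/\gamma$, then $y_1,\ldots,y_k$ are in general position with probability at most $\exp(-\gamma k)$.
\end{lemma}
\begin{IEEEproof}
Put $\theta=1/\big(2r\binom{k-1}{d}\big)$. For small enough $\gamma$ we have $k\geq r$ and $\theta\leq\eta/q$. We first find a symmetric function $\phi$ of $r$ points, with values in $[0,1]$, which vanishes on linearly independent tuples and satisfies
\begin{equation}\label{eq_phi}
\Ex[\phi(y_1,\ldots,y_r)\mid y_1,\ldots,y_d]\leq\theta,\qquad\Ex\phi\geq\eta\theta/2.
\end{equation}
If $y_1,\ldots,y_d$ are linearly dependent with probability greater than $\eta$, let $\phi=\theta$ on all dependent tuples. Otherwise, let $\phi=\theta/\mu(V)$ when every $d$ of the points span the same hyperplane $V$ and $\mu(V)\geq\eta/q$, and let $\phi=0$ elsewhere. In this case the first inequality holds because $y_r$ lies in $V_{[d]}$ with conditional probability $\mu(V_{[d]})$. The second follows from Lemma \ref{lem_spread}.

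Given the samples, mark each $r$-set $I\subseteq[k]$ independently with probability $\phi(y_i:i\in I)$. For $J\neq I$, averaging first over a sample indexed by $J\setminus I$ shows that both sets are marked with probability at most $\theta\,\Ex\phi$. At most $r\binom{k-1}{d}$ sets $J$ meet $I$. So the expected number of marked sets that meet no other marked set is at least
$$\binom kr\,\Ex\phi\cdot\Big(1-r\binom{k-1}{d}\theta\Big)\geq\frac{\eta k}{8r^2}.$$
Let $\nu$ be the largest number of disjoint $r$-subsets of $[k]$ whose points are linearly dependent. Then $\Ex\nu\geq\eta k/(8r^2)$, and changing one sample changes $\nu$ by at most one. McDiarmid's inequality gives $\Pr[\nu=0]\leq\exp(-2(\Ex\nu)^2/k)$. This is at most $\exp(-\gamma k)$ if $\gamma\leq\eta^2/(32r^4)$.
\end{IEEEproof}

\begin{lemma}\label{lem_entropy}
There is a constant $C$ such that the following holds for all large $Q$. Put $\Lambda=\ln Q$ and $L=\lceil Q^{1/d}\Lambda^5\rceil$. For every prime power $q\leq Q$, at most $(CQ\Lambda)^L$ sequences of $L$ points are in general position.
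\end{lemma}
\begin{IEEEproof}
For a distribution $\mu$, call a point \textit{light} if its mass is at most $\eta/(Q\Lambda)$. Call $\mu$ \textit{diffuse} if the light points have total mass at least $1/\Lambda$. Put $k=\lceil2\Lambda Q^{1/d}/\gamma\rceil$, and let $g(\mu)$ be the probability that $k$ i.i.d.\ samples from $\mu$ are in general position.

Suppose that $\mu$ is diffuse. By Chernoff's bound, at least $k/(2\Lambda)$ samples are light, except with probability at most $\exp(-k/(8\Lambda))$. Given their positions, the light samples are i.i.d.\ from a distribution with masses at most $\eta/q$. For large $Q$, Lemma \ref{lem_sample} therefore gives
\begin{equation}\label{eq_diffuse}
g(\mu)\leq\exp\Big(-\frac{k}{8\Lambda}\Big)+\exp\Big(-\frac{\gamma k}{2\Lambda}\Big)\leq\exp\Big(-\frac{\gamma k}{4\Lambda}\Big).
\end{equation}

Let $(X_1,\ldots,X_L)$ be uniform among the sequences to be counted; we may assume there is one. We use the conditioning argument known as correlation rounding (see, e.g., \cite{RT}). Let $\mu_i$ be the conditional law of $X_{i+1}$ given $X_1,\ldots,X_i$, and let $h_i$ be the corresponding conditional entropy in nats. The sequence is exchangeable, so $r\Lambda\geq h_0\geq h_1\geq\cdots\geq0$.

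Given $X_1,\ldots,X_i$, each of the next $k$ entries has law $\mu_i$, and these entries are in general position. The relative entropy of their joint law with respect to the product $\mu_i^{\otimes k}$ is thus at least $-\ln g(\mu_i)$. The mean of this relative entropy equals $kh_i-(h_i+\cdots+h_{i+k-1})$, which is at most $k(h_i-h_{i+k})$. By (\ref{eq_diffuse}), whenever $i+k<L$,
$$h_i-h_{i+k}\geq\frac{\gamma}{4\Lambda}\Pr[\mu_i\text{ is diffuse}].$$
Put $J=\lceil4r\Lambda^3/\gamma\rceil$, so that $Jk=O(Q^{1/d}\Lambda^4)$ and $Jk<L$. Some $i\in\{0,k,\ldots,(J-1)k\}$ satisfies $h_i-h_{i+k}\leq r\Lambda/J$. For this $i$, the law $\mu_i$ is diffuse with probability at most $1/\Lambda$. Hence $X_{i+1}$ is light for $\mu_i$ with probability at most $2/\Lambda$. At most $Q\Lambda/\eta$ points are not light, so
$$h_i\leq\ln2+\ln(Q\Lambda/\eta)+\frac2\Lambda\cdot r\Lambda=\ln(Q\Lambda)+O(1).$$
The logarithm of the number of sequences is $h_0+\cdots+h_{L-1}\leq Jk\,r\Lambda+Lh_i\leq L(\ln(Q\Lambda)+O(1))$.
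\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_converse}]
Take $Q$, $\Lambda$ and $L$ as in Lemma \ref{lem_entropy}, and put $\ell=\lceil\Lambda\rceil$. Our networks are $L$-fold lifts of the simplicial array in de Casteljau's algorithm.

\noindent\textit{\textbf{Step 1. The networks.}}
Let $S$ be the set of vectors $v\in\mathbb Z_{\geq0}^d$ whose \textit{level} $|v|=v_1+\cdots+v_d$ is at most $\ell$. Let $u_1,\ldots,u_d$ be the unit vectors. There are $R=\binom{\ell+d-1}{d-1}$ vectors of level $\ell$ and $K=\binom{\ell+d-1}{d}$ vectors of lower level, and $R/K=d/\ell$.

For $v\in S$ and $a\in[L]$, create a \textit{main channel} $(v,a)$ with a new node as its head. Its tail is $s$ if $|v|=\ell$, and is another new node otherwise. For $|v|<\ell$ and $i\in[d]$, choose a permutation $\pi_{v,i}$ of $[L]$. For every $a$, add a channel from the head of $(v+u_i,\pi_{v,i}(a))$ to the tail of $(v,a)$. Finally, for $i\in[d]$, add a sink $t_i$ that receives a channel from the head of each $(v,a)$ with $v_i=0$. There are $(L!)^{dK}$ choices of the permutations.

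Put $n=RL$, the number of roots. From each root, move in direction $-u_i$ until the $i$th coordinate is zero, and then go to $t_i$. This gives $n$ disjoint paths to $t_i$, which cover all main channels. Hence $C_{\min}=n$, and we take $\w=n-r$. For $0\leq j\leq\ell$, the set
$$C_{i,j}=\{(v,a):|v|=j\}\cup\{(v,a):|v|>j,\ v_i=0\}$$
separates $t_i$ from $s$. It meets each of these paths once, so it has $n$ members.

\noindent\textit{\textbf{Step 2. The local coefficients are nonzero.}}
Consider an SLNC on one of these networks. The kernels entering $t_i$ span $\Fq^n$, so the kernels on each $C_{i,j}$ are independent. In particular, the main channels of any one level have independent kernels. For $|v|=j<\ell$, write
$$\vf_{(v,a)}=\sum_{i=1}^d x_{v,a,i}\,\vf_{(v+u_i,\pi_{v,i}(a))}.$$
Suppose that $x_{v,a,i}=0$. Let $Y$ consist of $(v,a)$, the main channels of level $j$ with $i$th coordinate less than $v_i$, and those of level $j+1$ with $i$th coordinate zero. Let $Y'$ consist of the main channels of level $j+1$ with $i$th coordinate at most $v_i$. Then $\mL_Y\subseteq\mL_{Y'}$, and translation by $u_i$ shows that $|Y'|=|Y|-1$. This is impossible, because $Y\subseteq C_{i,j}$.

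\noindent\textit{\textbf{Step 3. The code determines the network.}}
Identify $\Fq^n/\mM$ with $\Fq^r$. By security, any $r$ or fewer independent kernels have independent images. Let $P_{v,a}$ be the point spanned by the image of $\vf_{(v,a)}$. For each $v$, the sequence $(P_{v,1},\ldots,P_{v,L})$ is then in general position. For $|v|<\ell$, consider the $r$ points
$$P_{v,a},\ P_{v+u_1,a_1},\ \ldots,\ P_{v+u_d,a_d}.$$
They are dependent if $a_i=\pi_{v,i}(a)$ for all $i$. Otherwise the corresponding kernels are independent by Step 2, and so are the points. Thus $q$ and these $K+R$ sequences determine all the permutations.

\noindent\textit{\textbf{Step 4. Counting.}}
Suppose that every choice of permutations admits an SLNC over some field of size at most $Q$. By Step 3 and Lemma \ref{lem_entropy},
$$(L!)^{dK}\leq Q\,(CQ\Lambda)^{L(K+R)}.$$
Take $(LK)$th roots, and use $L!\geq(L/3)^L$ and $\ell\geq\ln Q$. This gives
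$$3^{-d}Q\Lambda^{5d}\leq Q^{1/(LK)}(CQ\Lambda)^{1+d/\ell}=O(Q\Lambda),$$
which is false for large $Q$. So on one of the networks every SLNC has $q>Q$.

This network has $|E|=rL(K+R)=O(Q^{1/d}\Lambda^{d+5})$ channels, so $Q=\Omega(|E|^d/\Lambda^{d(d+5)})$. Every $r$-set of roots is primary, so $|E|^r\geq N\geq\binom nr\geq Q^{1/d}$. In particular, $N$ tends to infinity with $Q$, and $\Lambda\leq d\ln N$. Since $d(d+5)=(r-1)(r+4)$, both inequalities of the theorem follow.
\end{IEEEproof}

\end{document}
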